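# LIMITS OF DIRECTION IDENTIFICATION IN SINGLE-INDEX REGRESSIONS VIA HILBERT-SCHMIDT INDEPENDENCE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yin (2015) estimate a single-index direction by maximizing a Gaussian-kernel Hilbert-Schmidt Independence Criterion. They state that the direction is identified whenever the index is independent of the remaining predictors. We determine how much of this holds and whether the condition can be weakened. Fix any predictor distribution with nonsingular covariance under which the support of the index has an accumulation point. Then, for some binary response, the true direction is not even a local maximum. Under independence, the worst-case ratio of the criterion at angle $\theta<\pi/2$ to its value at the true direction is exactly $1/\cos\theta$. Without independence, the worst-case ratio is unbounded in every neighborhood of the true direction. Independence is also necessary and sufficient for a trace-constrained relaxation to identify the direction for every response. Under independence, we bound the signal strength at which the maximizer can be nearly orthogonal to the truth. The bound has the right order for polynomial tails, and the right logarithmic order for normal tails. Finally, no nonconstant bounded continuous kernel restores the original claim. We characterize the translation-invariant kernels that do, and show that they grow at least logarithmically.

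*Key words and phrases:* Central subspace, Fisher consistency, Hilbert-Schmidt independence criterion, independence condition, single-index models, sufficient dimension reduction.

## 1. Introduction

In a single-index regression, the response depends on the predictors through one linear combination. This combination can be estimated by maximizing a measure of dependence, which avoids smoothing the link function. Such a method is model free only if the population maximizer is the true direction for every link.

Sheng and Yin (2013) took this approach with distance covariance (Székely, Rizzo, and Bakirov (2007)). Zhang and Yin (2015), hereafter ZY, used the Hilbert-Schmidt Independence Criterion (HSIC, Gretton et al. (2005)) with Gaussian kernels. Their Proposition 1 asserts identification when the predictors have compact support and the index is independent of its orthogonal complement. They regard the independence condition as mild, in view of Hall and Li (1993). Xue et al. (2017) extended the method to several indices. Wu, Deng, and Chen (2021) restated the identification result and introduced a trace-constrained relaxation for sparse estimation. Hong, Kim, and Song (2024) avoided the independence condition by changing to the Hellinger correlation.

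Two papers are closest to ours. Chen et al. (2026) observed that moving away from the true direction both adds noise to the index and rescales it. They proved identification under independence together with a spectral condition, which is checked model by model. Liu and Ruan (2024) constructed particular distributions, with dependent binary predictors, on which feature selection by HSIC misses a relevant variable.

In this article the predictor distribution is fixed and nearly arbitrary, and we find the best guarantee that holds over all links. We show that Proposition 1 of ZY is false. Once the support of the index has an accumulation point, no condition on the predictors can repair it. Our main result gives the sharp inequality that replaces it and shows that this inequality is equivalent to the independence condition. Section 2 states the results, including bounds on the error and a characterization of valid kernels. Section 3 gives examples and Section 4 is a short discussion. Proofs are in the Appendix.

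## 2. Methodology

### 2.1. Definitions

Let $\mathbf X$ be a $p\times1$ vector, $p\ge2$, with nonsingular covariance matrix $\Sigma_X$. We work with $\mathbf Z=\Sigma_X^{-1/2}(\mathbf X-\mathrm E\mathbf X)$, and angles refer to this scale. For a unit vector $\eta$, put $U=\eta^T\mathbf Z$ and $\mathbf W=\mathbf Z-U\eta$. A *design* is the law of $\mathbf Z$ together with $\eta$. We use two conditions on a design.

**(I)** $U$ and $\mathbf W$ are independent.

**(S)** The support of $U$ has a finite accumulation point.

Condition (I) is the independence condition of ZY. Condition (S) holds whenever $U$ is not discrete.

**Definition 1.** A *response* is a real variable $Y$ with variance $\sigma_Y^2\in(0,\infty)$ such that $Y\perp\!\!\!\perp\mathbf Z\mid U$ and $Y$ is not independent of $\mathbf Z$.

For any response, $\eta$ spans the central subspace if that subspace exists. It exists, for example, when $\mathbf Z$ has a positive density on an open convex set and no mass outside it (Cook (1998)).

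Let $\gamma$ be the standard normal density and let $\mathcal L$ be the complex Hilbert space $L^2(\mathbb R,\gamma)$. Define $G(u)\in\mathcal L$ by

$$G(u)(\xi)=\mathrm E(e^{i\xi Y/\sigma_Y}\mid U=u)-\mathrm Ee^{i\xi Y/\sigma_Y}.$$

Then $\|G(u)\|\le2$ and $\mathrm EG(U)=0$.

**Definition 2.** For $\beta\in\mathbb R^p$,

$$H(\beta)=\int\big\|\mathrm E\{G(U)e^{it\beta^T\mathbf Z}\}\big\|^2\gamma(t)\,dt. \tag{2.1}$$

Let $\mathcal D$ be the set of positive semidefinite $p\times p$ matrices with trace at most one. For $\Pi\in\mathcal D$,

$$\tilde H(\Pi)=\int\big\|\mathrm E\{G(U)e^{i\omega^T\mathbf Z}\}\big\|^2N(0,\Pi)(d\omega). \tag{2.2}$$

On the unit sphere, $H$ is the criterion of ZY. The function $\tilde H$ is the unpenalized population criterion of Wu, Deng, and Chen (2021), and $\tilde H(\beta\beta^T)=H(\beta)$ for $\|\beta\|\le1$.

Put $m(t)=\mathrm E\{G(U)e^{itU}\}$ and $\varphi(\omega)=\mathrm Ee^{i\omega^T\mathbf W}$. The function $m$ is continuous and not identically zero, so $H(\eta)>0$. Under (I), with $c=\eta^T\beta$,

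$$H(\beta)=\int\|m(ct)\|^2|\varphi(t\beta)|^2\gamma(t)\,dt\le H(c\eta). \tag{2.3}$$

This much is proved by ZY. They then replace $H(c\eta)$ by $H(\eta)$, citing scale invariance. That step would require the bandwidth to shrink with $c$, whereas the weight $\gamma$ in (2.3) stays fixed.

### 2.2. Properties of the Gaussian criterion

The gap cannot be closed by assuming more about the predictors, nor by settling for a local maximum near a good initial value.

**Proposition 1.** *Assume* (S), *and let $\alpha$ be any unit vector orthogonal to $\eta$. There is a binary response, with $P(Y=1\mid U=u)$ smooth in $u$, such that*

$$\frac{d^2}{d\theta^2}H(\eta\cos\theta+\alpha\sin\theta)\Big|_{\theta=0}>0.$$

*In particular, $\eta$ is not a local maximizer of $H$ on the unit sphere.*

Condition (S) cannot be dropped. If $U$ takes two values $u_1,u_2$ and (I) holds, then $H(c\eta)$ is proportional to $1-e^{-c^2(u_1-u_2)^2/2}$, and (2.3) makes $\eta$ a maximizer.

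The next result describes what survives, and for exactly which designs.

**Proposition 2.** *Under* (S), *the following are equivalent.*

(a) *Condition* (I) *holds.*

(b) *For every response and every unit vector $\beta$, $\ |\eta^T\beta|\,H(\beta)\le H(\eta)$.*

(c) *For every response, each maximizer of $\tilde H$ on $\mathcal D$ is a positive multiple of $\eta\eta^T$.*

(d) *There are $C<\infty$ and a neighborhood $\mathcal N$ of $\eta$ in the unit sphere such that $H(\beta)\le C\max_{0\le r\le1}H(r\eta)$ for all $\beta\in\mathcal N$ and all binary responses.*

*When these hold, for every unit vector $\beta$ not orthogonal to $\eta$,*

$$\sup_Y\frac{H(\beta)}{H(\eta)}=\frac1{|\eta^T\beta|}, \tag{2.4}$$

*and the supremum may be restricted to binary responses. The implications from* (a) *do not need* (S).

The principal implication is (d)$\Rightarrow$(a). Any departure from independence, however small, allows some direction near $\eta$ to beat $\eta$ by an arbitrarily large factor. This remains so if the bandwidth at $\eta$ may be enlarged freely. The linearity and constant variance conditions of inverse regression therefore cannot replace (I).

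Even under (I) and (S), the maximizer can be nearly orthogonal to $\eta$. Given $\epsilon\in(0,1)$, take a unit vector $\beta_0$ with $\eta^T\beta_0=\epsilon/2$. By (2.4), some binary response has $H(\beta_0)>H(\eta)/\epsilon$. By (b), every maximizer $\beta^*$ on the sphere then satisfies

$$|\eta^T\beta^*|<\epsilon. \tag{2.5}$$

### 2.3. Size of the error

We next ask how strong the signal can be when so large an error occurs. For a fixed design, let $h(\epsilon)$ be the supremum of $\max_{\|\beta\|=1}H(\beta)$ over the responses having a maximizer with $|\eta^T\beta^*|\le\epsilon$. Set $h(\epsilon)=0$ if there are none. Let $N$ denote a standard normal variable.

**Proposition 3.** *There are universal constants $\kappa_1,\kappa_2,\kappa_3>0$ such that, under* (I) *and for $0<\epsilon<1$,*

$$\sqrt{h(\epsilon)}\le8\{P(|U|>\kappa_1/\epsilon)+P(|N|>\kappa_1/\epsilon)\}. \tag{2.6}$$

*If, in addition, $U$ has density $f$, then*

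$$\sqrt{h(\epsilon)}\ge\frac{\kappa_2}{\epsilon}\inf\{f(u):\kappa_3/\epsilon\le u\le2\kappa_3/\epsilon\}. \tag{2.7}$$

Let $\epsilon\to0$. If $U$ is normal, the two bounds give $-\log h(\epsilon)\asymp\epsilon^{-2}$. If $f(u)\asymp|u|^{-\nu-1}$ in the tails, with $\nu>2$, they give $h(\epsilon)\asymp\epsilon^{2\nu}$.

Thus a small maximal value $H^*$ guarantees a correlation with the true index of order $\{\log(1/H^*)\}^{-1/2}$ in the first case and $(H^*)^{1/(2\nu)}$ in the second. Neither order can be improved.

### 2.4. Choice of kernel

We now keep the kernel for $Y$ and change the kernel $K$ for the index. Call $K$ *valid* for a class of designs if $\eta$ maximizes the criterion on the unit sphere for every design in the class and every response. Let $\mathcal C$ be the class of compactly supported designs satisfying (I), which is the class considered by ZY.

For translation-invariant kernels, let $\mu$ be a nonzero symmetric measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,t^2)\mu(dt)<\infty$. Define $H_\mu$ by replacing $\gamma(t)dt$ in (2.1) with $\mu(dt)$. This is HSIC with

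$$K(x,x')=-\psi(x-x'),\qquad\psi(x)=\int(1-\cos tx)\,\mu(dt).$$

Finite measures give the bounded kernels, and $t^{-2}dt$ is the weight of distance covariance.

**Proposition 4.** (a) *No nonconstant, bounded, continuous, positive semidefinite kernel on $\mathbb R\times\mathbb R$ is valid for $\mathcal C$, whether or not it is translation invariant.*

(b) *The weight $\mu$ is valid for $\mathcal C$ if and only if it has a density $w$ with $tw(t)$ nonincreasing on $(0,\infty)$. It is then valid for all designs satisfying* (I). *If also $w>0$ everywhere, the only maximizers are $\pm\eta$.*

(c) *The weight $\mu$ is valid for the normal design if and only if it has a density $w$ with $te^{-t^2}w(t)$ nonincreasing on $(0,\infty)$.*

(d) *A weight that is valid in either* (b) *or* (c) *satisfies $\liminf_{x\to\infty}\psi(x)/\log x>0$. This order is attained by $\psi(x)=\log(1+x^2)$, whose weight $e^{-|t|}/|t|$ satisfies* (b).

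In particular, the Gaussian, Laplace and Matérn kernels fail at every fixed bandwidth, even for normal predictors. The condition in (b) is the classical description of the Lévy measures of self-decomposable laws (Sato (1999, Section 15)). We borrow the concavity step of the proof from that theory.

### 2.5. Asymptotic properties

The sample criteria are the usual V-statistics, computed from i.i.d. data with $\Sigma_X$ and $\sigma_Y$ replaced by their sample versions.

**Proposition 5.** *Consider $H$ on the unit sphere, $\tilde H$ on $\mathcal D$, or $H_\mu$ on the unit sphere with $\psi(x)=\log(1+x^2)$. In each case, the distance from a sample maximizer to the set of population maximizers tends to zero in probability.*

The estimator of ZY is therefore inconsistent for the responses in Proposition 1. Under (I), two modifications are consistent up to sign for every response. One takes the leading eigenvector of the sample maximizer over $\mathcal D$. The other uses the logarithmic kernel.

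## 3. Examples

**Design (A): Normal predictors.** Failure requires neither noise nor an oscillating link. Let $\mathbf Z\sim N(0,\mathbf I_p)$, fix $c_0\in(0,1)$, and take

$$Y_M=U\exp\{a\min(U^2,M^2)\},\qquad a=\frac{3}{2(3+c_0^2)}.$$

The link is Lipschitz and strictly increasing. We show that the maximizers of $H$ on the sphere satisfy $|\eta^T\beta^*|\to c_0$ as $M\to\infty$.

Let $g(u)=ue^{au^2}$. Since $1/4<a<1/2$, the variable $g(U)$ is integrable but not square integrable. Hence the standard deviation $\sigma_M$ of $Y_M$ tends to infinity. The variable $\sigma_M(e^{i\xi Y_M/\sigma_M}-1)$ converges to $i\xi g(U)$ and is dominated by $|\xi g(U)|$. Therefore $\mathrm E\|\sigma_MG(U)-i\xi g(U)\|\to0$.

With $\lambda=1+3/c_0^2$, we have $\mathrm E\{g(U)e^{itU}\}=i\lambda^{3/2}te^{-\lambda t^2/2}$. Uniformly on the sphere, it follows that

$$\sigma_M^2H(\beta)\to\lambda^3c^2\int t^2e^{-(\lambda c^2+1-c^2)t^2}\gamma(t)\,dt=\frac{\lambda^3c^2}{(3+6c^2/c_0^2)^{3/2}}.$$

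The limit is maximized only at $|c|=c_0$.

**Design (B): Uniform predictors.** Let $\mathbf Z$ be uniform on $[-\sqrt3,\sqrt3]^p$. If $\eta$ is a coordinate vector, all hypotheses of Propositions 1 and 2 of ZY hold. Both conclusions fail, by (2.5) and Proposition 5.

Suppose instead that $\eta_1\eta_2\ne0$. The Darmois-Skitovich theorem (Kagan, Linnik, and Rao (1973)) says that, if two linear forms in independent variables are independent, each variable entering both is normal. So $U$ and $\eta_2Z_1-\eta_1Z_2$ are dependent, and (I) fails. By Proposition 2, there is no constant-factor guarantee, however large $p$ is. The approximation of Hall and Li (1993) thus cannot supply such a guarantee uniformly over links.

**Design (C): Multivariate $t$ predictors.** Here (I) fails for every $\eta$, because $\mathrm{Var}(\mathbf W\mid U)$ is not constant. Proposition 2 again rules out a constant-factor guarantee for the Gaussian criterion. The distance weight behaves differently.

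**Proposition 6.** *Let $\mathbf Z$ be standardized multivariate $t$ with $\nu>8$ degrees of freedom, and let $\mu(dt)=t^{-2}dt$. For every $\eta$ and every response, the maximizers of $H_\mu$ on the unit sphere are $\pm\eta$. The same holds for distance covariance.*

So the independence condition, assumed for both methods, is necessary in the sense of Proposition 2 for the Gaussian criterion but is not necessary for distance covariance.

## 4. Discussion

Under (S), the independence condition is exactly what the relaxed Gaussian criterion needs, while no design makes the original criterion model free. Under (I), the remedy is to relax the normalization or to use a kernel such as $-\log\{1+(x-x')^2\}$.

These are worst-case statements over links, and they do not contradict the simulations of ZY. The responses in Propositions 1 and 2 are obtained nonconstructively and may carry very weak signals. When (I) fails, we have not bounded the distance of the relaxed maximizer from the true direction. We do not claim that the threshold $\nu>8$ is sharp, and we have not treated multiple indices.

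## Appendix

Write $z=x+iy$ and $e_z(t)=e^{itz}$. The map $z\mapsto e_z$ is entire with values in $\mathcal L$, and

$$|e_z(t)|^2\gamma(t)=e^{2y^2}\gamma(t+2y). \tag{A.1}$$

Inner products are linear in the first argument, and $\hat q(t)=\int e^{itu}q(u)du$. Fix a nonzero real smooth function $q_0$ supported in $[1,2]$, with $|q_0|\le1$ and $\int q_0=0$.

Let $\mathcal G$ be the space of bounded measurable complex functions $g$ with $\mathrm Eg(U)=0$. Put

$$Q_\beta(g)=\int|\mathrm E\{g(U)e^{it\beta^T\mathbf Z}\}|^2\gamma(t)\,dt,\qquad Ag=\mathrm E\{g(U)e_U\}.$$

The quadratic form $Q_\beta$ has a real symmetric kernel, so

$$Q_\beta(g)=Q_\beta(\mathrm{Re}\,g)+Q_\beta(\mathrm{Im}\,g). \tag{A.2}$$

For real $g\in\mathcal G$, not almost surely zero, and $\delta>0$ with $\delta|g|\le1/2$, the model $P(Y=1\mid\mathbf Z)=1/2+\delta g(U)$ defines a binary response with

$$H(\beta)=2(1-e^{-2})\delta^2Q_\beta(g). \tag{A.3}$$

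Both identities hold for the other index kernels, with $Q_\beta$ changed accordingly.

**Lemma 1.** *Assume* (S), *and let $F$ be an entire function with values in a complex Banach space.*

(i) *If $F(U)=0$ almost surely, then $F\equiv0$.*

(ii) *If $F$ is bounded on $\mathbb R$, then for every $z\in\mathbb C$, $F(z)-\mathrm EF(U)$ lies in the closure of $\{\mathrm E[g(U)F(U)]:g\in\mathcal G\}$.*

(iii) *The range of $A$ is dense in $\mathcal L$.*

**Proof.** In (i), the zero set is closed and so contains the support of $U$. The identity theorem applies.

For (ii), let a continuous linear functional $\ell$ annihilate the given subspace. Then $\ell(F(U))=\ell(\mathrm EF(U))$ almost surely. By (i), $\ell(F(z)-\mathrm EF(U))=0$ for all $z$, and the Hahn-Banach theorem gives the claim.

For (iii), let $f$ be orthogonal to the range. By (ii), $\langle e_u,f\rangle$ is constant on $\mathbb R$. It is the Fourier transform of the integrable function $\bar f\gamma$, so it vanishes at infinity. Hence $f=0$. ∎

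**Proof of Proposition 1.** Let $\beta_\theta=\eta\cos\theta+\alpha\sin\theta$ and $v(U)=\mathrm E\{(\alpha^T\mathbf Z)^2\mid U\}$. Since $\mathbf Z$ has second moments, $\theta\mapsto\mathrm E\{g(U)e^{it\beta_\theta^T\mathbf Z}\}$ is twice continuously differentiable in $\mathcal L$. At zero its value is $Ag$ and its second derivative is

$$Bg=\mathrm E[g(U)\{-t^2v(U)-itU\}e_U].$$

The second derivative of $Q_{\beta_\theta}(g)$ at zero is therefore at least $2\,\mathrm{Re}\langle Bg,Ag\rangle$.

It suffices to find $g\in\mathcal G$ with $\mathrm{Re}\langle Bg,Ag\rangle>0$. Indeed, (A.2) then gives a real $g$ with positive second derivative. That derivative is continuous in the norm $\mathrm E\{|g(U)|(1+\|\mathbf Z\|^2)\}$. We may thus replace $g$ by a bounded smooth function of mean zero and apply (A.3).

Suppose there is no such $g$. Let $\Gamma$ be the closure of $\{(Ag,Bg):g\in\mathcal G\}$ in $\mathcal L\times\mathcal L$. Then

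$$\mathrm{Re}\langle b,a\rangle\le0\quad\text{for all }(a,b)\in\Gamma. \tag{A.4}$$

*Step 1: $v$ has a meromorphic continuation.* A pair $(f_1,f_2)$ is orthogonal to $\Gamma$ exactly when, for some constant $k$,

$$\langle e_U,f_1\rangle-iU\langle te_U,f_2\rangle-v(U)\langle t^2e_U,f_2\rangle=k\quad\text{a.s.} \tag{A.5}$$

By (A.4), $\Gamma$ is a proper subspace, so a nonzero such pair exists. Its second component is nonzero by Lemma 1(iii). For this pair, $D(z)=\langle t^2e_z,f_2\rangle$ is entire and not identically zero. By (A.5), $v(U)D(U)=D_1(U)$ almost surely for an entire function $D_1$. Put $\tilde v=D_1/D$ and, where $D(z)\neq0$,

$$\Psi(z)=\big(e_z,\{-t^2\tilde v(z)-itz\}e_z\big).$$

Let $f$ be any element of $\Gamma^\perp$, with constant $k$ in (A.5). The function $D(z)\{\langle\Psi(z),f\rangle-k\}$ extends to an entire function that vanishes at $U$ almost surely. It therefore vanishes identically, and so

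$$\Psi(z)-\Psi(z')\in\Gamma\quad\text{whenever }D(z)D(z')\ne0. \tag{A.6}$$

*Step 2: $\tilde v$ is bounded near infinity.* For $(a,b)=\Psi(z)$, (A.1) gives

$$\mathrm{Re}\langle b,a\rangle=-e^{2y^2}\{(1+4y^2)\,\mathrm{Re}\,\tilde v(z)+2y^2\}.$$

Fix a real $u_0$ with $D(u_0)\ne0$, and apply (A.4) to $\Psi(z)-\Psi(u_0)$. The cross terms involve $\langle t^je_z,e_{u_0}\rangle$ for $j\le2$. Each is a polynomial in $z$ times $e^{-(z-u_0)^2/2}$. After division by $e^{2y^2}$, it decays faster than any power of $|z|$. Dividing the inequality by $(1+4y^2)e^{2y^2}$, we obtain

$$-\mathrm{Re}\,\tilde v(z)\le C+|\tilde v(z)|/2$$

for all sufficiently large $z$ that are not poles.

Near infinity, $\tilde v$ thus omits the unbounded open set $\Omega=\{\zeta:-\mathrm{Re}\,\zeta>C+|\zeta|/2\}$. For $\zeta_0\in\Omega$, the function $1/(\tilde v-\zeta_0)$ is holomorphic and bounded near infinity. Hence $\tilde v$ is meromorphic at infinity. A pole there would force $\tilde v$ to take all sufficiently large values, including some in $\Omega$. So $\tilde v$ is bounded near infinity.

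*Step 3: a contradiction.* For large $\Lambda$, (A.6) and $\int q_0=0$ give

$$(a_\Lambda,b_\Lambda)=\int q_0(r)\Psi(\Lambda r)\,dr\in\Gamma.$$

Here $a_\Lambda(t)=\hat q_0(\Lambda t)$. By Step 2, $b_\Lambda(t)=-\Lambda t\,\hat q_0'(\Lambda t)+O(t^2)$, uniformly in $t$ and large $\Lambda$. Substituting $\tau=\Lambda t$ and integrating by parts,

$$\Lambda\,\mathrm{Re}\langle b_\Lambda,a_\Lambda\rangle\to-\gamma(0)\,\mathrm{Re}\int\tau\hat q_0'(\tau)\overline{\hat q_0(\tau)}\,d\tau=\frac{\gamma(0)}2\int|\hat q_0|^2>0.$$

This contradicts (A.4). ∎

**Proof of Proposition 2.** *(a)$\Rightarrow$(b), and (2.4).* The case $c=0$ of (b) is trivial. For $c\ne0$, (2.3) gives

$$H(\beta)=\int\|m(\tau)\|^2M(\tau)\gamma(\tau)\,d\tau,\qquad M(\tau)=\frac{|\varphi(\tau\beta/c)|^2\gamma(\tau/c)}{|c|\gamma(\tau)}.$$

The function $M$ is continuous and $M\le M(0)=1/|c|$. This proves (b).

Likewise $Q_\beta(g)=\int|Ag|^2M\gamma$ and $Q_\eta(g)=\|Ag\|^2$. By Lemma 1(iii), $Ag$ can approximate the indicator of any short interval about zero. Hence $\sup_gQ_\beta(g)/Q_\eta(g)=1/|c|$, and (A.2) and (A.3) give (2.4).

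*(a)$\Rightarrow$(c).* With $r^2=\eta^T\Pi\eta\le1$,

$$\tilde H(\Pi)=\int\|m(\eta^T\omega)\|^2|\varphi(\omega)|^2N(0,\Pi)(d\omega)\le\tilde H(r^2\eta\eta^T).$$

The set $\{\omega\in\eta^\perp:|\varphi(\omega)|=1\}$ is a group. Zero is isolated in it because $\mathbf W$ has identity covariance on $\eta^\perp$, so the set is countable. If $\Pi$ is not a multiple of $\eta\eta^T$, the projection of $N(0,\Pi)$ on $\eta^\perp$ has no atoms. The inequality is then strict unless both sides vanish. Since $H(\eta)>0$, (c) follows.

Each of (b) and (c) implies (d). It remains to prove (d)$\Rightarrow$(a).

Fix a unit vector $\alpha\perp\eta$, and let $\varphi_u$ be the conditional characteristic function of $\alpha^T\mathbf Z$ given $U=u$. We show that $u\mapsto\varphi_u$, restricted to a compact interval of frequencies, extends to a bounded entire function. Write $c=\sqrt{1-s^2}$, and choose $s_0\in(0,1)$ so that $c\eta+s\alpha\in\mathcal N$ for $|s|\le s_0$.

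*Step 1: continuation.* For $0<|s|\le s_0$, define $\Phi_s(u)\in\mathcal L$ by $\Phi_s(u)(t)=e^{ictu}\varphi_u(st)$. Let $F(z)$ be the element $r\mapsto e_{rz}$ of the Banach space $C([0,1];\mathcal L)$. Then $F$ is entire, $\|F(z)\|=e^{y^2}$, and

$$\|\mathrm E\{g(U)\Phi_s(U)\}\|^2=Q_{c\eta+s\alpha}(g),\qquad\|\mathrm E\{g(U)F(U)\}\|^2=\max_{0\le r\le1}Q_{r\eta}(g).$$

By (d), (A.2) and (A.3), the first quantity is at most $2C$ times the second for all $g\in\mathcal G$. As in the factorization lemma of Douglas (1966), the assignment

$$T_s:\ \mathrm E\{g(U)F(U)\}\mapsto\mathrm E\{g(U)\Phi_s(U)\}$$

is a well-defined linear operator of norm at most $\sqrt{2C}$. Extend it to the closure of its domain. By Lemma 1(ii), we may define the entire function

$$\tilde\Phi_s(z)=\mathrm E\Phi_s(U)+T_s\{F(z)-\mathrm EF(U)\}.$$

It satisfies $\|\tilde\Phi_s(z)\|\le C_1e^{y^2}$, with $C_1$ not depending on $s$. Also $\mathrm E[g(U)\{\tilde\Phi_s(U)-\Phi_s(U)\}]=0$ for $g\in\mathcal G$ and for $g=1$. Thus $\tilde\Phi_s(U)=\Phi_s(U)$ almost surely.

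Fix $R>1$ and let $J=[1/R,R]$. Define an entire function with values in $L^2(J)$ by

$$P(z)(\tau)=e^{-ic\tau z/s}\,\tilde\Phi_s(z)(\tau/s).$$

Then $P(U)=\varphi_U$ almost surely, so $P$ does not depend on $s$, by Lemma 1(i). The bound on $\tilde\Phi_s$ and (A.1) give

$$\int_J|P(z)(\tau)|^2\frac1{|s|}\gamma\Big(\frac\tau s+2cy\Big)d\tau\le C_1^2e^{2s^2y^2},\qquad0<|s|\le s_0. \tag{A.7}$$

*Step 2: $P$ is bounded.* Let $y_0=\max(R^2,R/s_0)$. Taking $s=s_0$ in (A.7) bounds $P$ on the strip $|y|\le y_0$.

For $|y|>y_0$, take $s=-\lambda/(2y)$ with $\lambda\in[1/R,2R]$. Then $|s|\le s_0$ and $1-c\le s^2\le1/|y|$, and (A.7) becomes

$$\int_J|P(z)(\tau)|^2\frac{2|y|}\lambda\gamma\{2y(c-\tau/\lambda)\}\,d\tau\le C_1^2e^{2R^2}. \tag{A.8}$$

For $\tau\in J$, the interval $\tau\le\lambda\le\tau(1+1/|y|)$ lies in $[1/R,2R]$ and has length $\tau/|y|$. On it, both $c$ and $\tau/\lambda$ belong to $[1-1/|y|,1]$. The weight in (A.8) is therefore at least $|y|\gamma(2)/\tau$ there. Integrating (A.8) over $\lambda\in[1/R,2R]$ gives

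$$\gamma(2)\|P(z)\|_{L^2(J)}^2\le2RC_1^2e^{2R^2}.$$

*Step 3: independence.* By Liouville's theorem, $P$ is constant. Characteristic functions are continuous, so $\varphi_U=\mathrm E\varphi_U$ on $J$ almost surely. Letting $R\to\infty$ and taking conjugates extends this to $\mathbb R$. Thus $U$ is independent of $\alpha^T\mathbf Z$ for every $\alpha\perp\eta$. The joint characteristic function of $(U,\mathbf W)$ then factorizes, which is (I). ∎

**Proof of Proposition 3.** Constants in this proof are universal. Let $H^*=H(\beta^*)$ be the maximum on the sphere, and suppose $c=|\eta^T\beta^*|\le\epsilon$. Since $m(0)=0$ and $H^*>0$, we have $c>0$.

*Step 1: averages of $m$.* For unit $\beta$ and $|t|\le1$, we have $|\varphi(t\beta)|\ge1-t^2/2\ge1/2$. Applying (2.3) to a unit vector with $\eta^T\beta=r$ gives

$$\int_{-r}^r\|m(\tau)\|^2d\tau\le CrH^*,\qquad0<r\le1.$$

Also $\int\|m\|^2\gamma\le H^*$. Use the first bound on the dyadic pieces of $[-1,1]$ with endpoints $\pm2^j/R$, and the second outside $[-1,1]$. This gives

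$$\int\|m(\tau)\|^2\frac{Re^{-\tau^2/2}}{(1+R|\tau|)^2}\,d\tau\le CH^*,\qquad R\ge1. \tag{A.9}$$

With $R=1/c$, this reads $\int\|m(ct)\|^2(1+|t|)^{-2}e^{-c^2t^2/2}dt\le CH^*$. Since $(1+|t|)^2e^{-3t^2/8}\to0$, there is a universal $T\ge2$ such that

$$\int_{|t|>T}\|m(ct)\|^2\gamma(t)\,dt\le H^*/4\quad\text{if }c\le1/2. \tag{A.10}$$

*Step 2: $m$ near zero.* Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Write $\chi=\hat k_0$, where $k_0$ is a Schwartz function. For $R\ge1$, put

$$\chi_R(u)=\mathrm E\chi\{(u+N)/R\}=\hat k(u),\qquad k(\tau)=Rk_0(R\tau)e^{-\tau^2/2}.$$

Then $\mathrm E\{1-\chi_R(U)\}\le\pi_R:=P(|U|>R)+P(|N|>R)$. Inserting $\chi_R(U)$ into $m(t)=\mathrm E\{G(U)(e^{itU}-1)\}$ gives

$$\Big\|m(t)-\int m(\tau)\{k(\tau-t)-k(\tau)\}d\tau\Big\|\le4\pi_R.$$

For $|t|\le1/R$, the mean value theorem yields

$$|k(\tau-t)-k(\tau)|\le C|t|R^2(1+R|\tau|)^{-2}e^{-\tau^2/4}.$$

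By the Cauchy-Schwarz inequality and (A.9),

$$\|m(t)\|\le C_2R|t|\sqrt{H^*}+4\pi_R,\qquad|t|\le1/R. \tag{A.11}$$

*Step 3: the upper bound.* Let $\kappa_1=\min\{1/T,1/(3C_2)\}$ and $R=\kappa_1/\epsilon$. If $R<1$, then $\sqrt{H^*}\le2<8P(|N|>1)\le8\pi_R$. If $R\ge1$, then $c\le1/2$ and $cT\le1/R$. In that case (2.3), (A.10) and (A.11) give

$$H^*\le H^*/4+2C_2^2\kappa_1^2H^*+32\pi_R^2\le H^*/2+32\pi_R^2.$$

This proves (2.6).

*Step 4: the lower bound.* Put $a_1=\frac14\int_{-1}^1|\hat q_0|^2\gamma>0$ and $a_2=\gamma(0)\int|\hat q_0|^2$. Choose $\kappa_3>\max(1,a_2/a_1)$ and let $\Lambda=\kappa_3/\epsilon$. We may assume that $f_\Lambda=\inf_{[\Lambda,2\Lambda]}f$ is positive.

Let $g(u)=f_\Lambda q_0(u/\Lambda)/f(u)$ on $[\Lambda,2\Lambda]$, and zero elsewhere. Then $g\in\mathcal G$, $|g|\le1$, and

$$Q_\beta(g)=(\Lambda f_\Lambda)^2\int|\hat q_0(\Lambda t\,\eta^T\beta)|^2|\varphi(t\beta)|^2\gamma(t)\,dt.$$

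On the sphere, the integral is at least $a_1$ when $\eta^T\beta=1/\Lambda$. It is at most $a_2/(\Lambda\epsilon)<a_1$ when $|\eta^T\beta|>\epsilon$. Hence every maximizer has $|\eta^T\beta|\le\epsilon$, and (A.3) with $\delta=1/2$ gives (2.7). ∎

**Proof of Proposition 4.** We first construct designs in $\mathcal C$. Let $q$ be smooth and compactly supported with $\int q=0$, and let $0<c<1$. Let $\pi$ be a compactly supported law with mean zero and variance less than $1-c^2$.

Take $\eta=(1,0,\ldots,0)^T$ and independent standardized coordinates, as follows. Give $U=Z_1$ a density $f$ that is a mixture of two centered uniform densities and is bounded below on the support of $q$. Give $\sqrt{1-c^2}Z_2$ the law

$$\pi_n=(1-n^{-1})\,\pi*\mathrm{Unif}[-n^{-1},n^{-1}]+n^{-1}\mathrm{Unif}[-L_n,L_n],$$

where $n$ is large and $L_n$ makes the variance $1-c^2$. Let the other coordinates be uniform. Then $g=q/f$ belongs to $\mathcal G$, and $\pi_n\to\pi$ weakly. We compare $\eta$ with $\beta=(c,\sqrt{1-c^2},0,\ldots,0)^T$.

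(a) Suppose $K$ is valid. Let $\Theta(u)=K(u,\cdot)-K(0,\cdot)$, a bounded continuous map into the reproducing kernel Hilbert space of $K$. Letting $n\to\infty$ in $Q_\beta(g)\le Q_\eta(g)$ gives

$$\Big\|\iint\Theta(cu+b)q(u)\,du\,\pi(db)\Big\|\le\Big\|\int\Theta(u)q(u)\,du\Big\|.$$

By approximation, $q(u)du$ may be replaced by any finitely supported signed measure of total mass zero. Hence there is a linear contraction $T_{c,\pi}$ on the closed span of the $\Theta(u)$ with

$$T_{c,\pi}\Theta(u)=\int\{\Theta(cu+b)-\Theta(b)\}\pi(db).$$

The vectors $v_L=(\log L)^{-1}\int_1^L\Theta(u)u^{-1}du$ are bounded. They have a weak limit $v$ along some sequence $L\to\infty$. Since $\Theta$ is bounded, a change of variables shows that replacing $\Theta(u)$ by $\Theta(cu+b)$ changes $v_L$ by $O(1/\log L)$, uniformly for bounded $b$. Therefore

$$T_{c,\pi}v=v-\int\Theta\,d\pi.$$

For the point mass $\pi=\delta_0$, this says $T_{c,\delta_0}v=v$. These contractions tend strongly to zero as $c\to0$, because $\Theta(cu)\to0$. Thus $v=0$.

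It follows that $\int\Theta\,d\pi=0$ for every compactly supported $\pi$ with mean zero and variance below one. Laws on $\{-b,0,a\}$ give $\Theta(a)/a=-\Theta(-b)/b$ for all $a,b>0$. Boundedness forces $\Theta\equiv0$, so $K$ is constant.

(b) and (c). Put $\rho=0$ for the class $\mathcal C$ and $\rho=1$ for the normal design. Validity implies

$$\int|\hat q(ct)|^2e^{-\rho(1-c^2)t^2}\mu(dt)\le\int|\hat q(t)|^2\mu(dt). \tag{A.12}$$

For $\rho=0$, this follows from the designs above with $\pi=\delta_0$ and Fatou's lemma. For $\rho=1$, take $g=q/\gamma$. Complex $q$ are allowed by (A.2).

Any $F\in C_c^\infty(0,\infty)$ is the Fourier transform of $k'$ for a Schwartz function $k$. With $\chi$ as in the previous proof, the functions $q_n=\{k\chi(\cdot/n)\}'$ satisfy $|\hat q_n(t)-F(t)|\le o(1)\min(1,|t|)$. So (A.12) holds with $F$ in place of $\hat q$.

Write $F=F_1e^{-\rho t^2/2}$ and $\mu_\rho=e^{-\rho t^2}\mu$. We obtain

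$$\int|F_1(ct)|^2\mu_\rho(dt)\le\int|F_1(t)|^2\mu_\rho(dt),\qquad F_1\in C_c^\infty(0,\infty).$$

Let $\lambda$ be the image under the logarithm of $\mu_\rho$ restricted to $(0,\infty)$. Approximating indicators gives $\lambda(J+a)\le\lambda(J)$ for all bounded intervals $J$ and all $a>0$. A distribution function of $\lambda$ is thus monotone and midpoint concave, hence concave. So $\lambda$ has a nonincreasing density. Equivalently, $\mu$ has a density $w$ such that $\ell(t)=|t|e^{-\rho t^2}w(t)$ is nonincreasing in $|t|$.

Conversely, assume this monotonicity. If $c=\eta^T\beta=0$, then $H_\mu(\beta)=0$. Otherwise,

$$H_\mu(\beta)\le\int\|m(ct)\|^2e^{-\rho(1-c^2)t^2}w(t)\,dt=\int\|m(\tau)\|^2e^{\rho\tau^2}\ell(\tau/c)\frac{d\tau}{|\tau|}\le H_\mu(\eta).$$

For $\rho=0$, only (I) was used. In that case, for $\beta\ne\pm\eta$, the first inequality is strict unless both sides vanish, because $|\varphi(t\beta)|<1$ for almost every $t$. If $w>0$, then $H_\mu(\eta)>0$, and uniqueness follows.

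(d) Either monotonicity condition gives $w(t)\ge a/t$ on some interval $(0,t_0)$, with $a>0$. Then

$$\psi(x)\ge2a\int_0^{t_0}\frac{1-\cos tx}t\,dt=2a\log x+O(1).$$

Finally, $\int(1-\cos tx)e^{-|t|}|t|^{-1}dt=\log(1+x^2)$, as differentiation in $x$ shows. ∎

**Proof of Proposition 5.** Each sample criterion has the form

$$n^{-2}\sum_{i,j}k\{\|B^T(\mathbf Z_i-\mathbf Z_j)\|\}\tilde L_{ij}(\sigma).$$

Here $k(x)$ is $e^{-x^2/2}$ or $-\log(1+x^2)$, and $\tilde L(\sigma)$ is the doubly centered Gaussian kernel matrix of the responses at bandwidth $\sigma$. The matrix $B$ is $\beta$ or $\Pi^{1/2}$, premultiplied by a standardization matrix that tends to $\mathbf I_p$. The bandwidth is $\sigma=\hat\sigma_Y\to\sigma_Y$.

For fixed $(B,\sigma)$, the law of large numbers for V-statistics gives convergence to the population value. The function $k$ is Lipschitz. The entries $\tilde L_{ij}(\sigma)$ and their derivatives are uniformly bounded for $\sigma$ near $\sigma_Y$. For bounded $B$ and such $\sigma$, the criterion is therefore Lipschitz in $(B,\sigma)$ with constant $O(1+n^{-1}\sum_i\|\mathbf Z_i\|)=O_p(1)$. Convergence is thus uniform, and the claim follows by compactness and continuity. ∎

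**Proof of Proposition 6.** Let $Q_\beta$ now use the weight $t^{-2}$. For real $g\in\mathcal G$, Plancherel's identity and integration by parts give

$$\frac{Q_\beta(g)}{2\pi}=\int[\mathrm E\{g(U)1(\beta^T\mathbf Z\le x)\}]^2dx=\sup_{\int f'^2\le1}[\mathrm E\{g(U)f(\beta^T\mathbf Z)\}]^2. \tag{A.13}$$

The supremum is over bounded $C^1$ functions. It is unchanged if we require $f'\in C_c^\infty$.

By symmetry, take $\beta=c\eta+s\alpha$, where $\alpha\perp\eta$ is a unit vector, $c\ge0$, $s>0$ and $c^2+s^2=1$. The conditional law of a multivariate $t$ vector gives $\alpha^T\mathbf Z=\sigma(U)\zeta$. Here $\zeta$ is standardized and independent of $U$, and

$$\sigma(u)=b\sqrt{\nu-2+u^2},\qquad b=(\nu-1)^{-1/2}.$$

The function $\sigma$ is convex, with $|\sigma'|\le b$. The random map $V(u)=cu+s\sigma(u)\zeta$ therefore has at most two monotone pieces, and only one if $sb|\zeta|\le c$. Also $\mathrm E|V'(u)|\le(c^2+s^2b^2)^{1/2}$.

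For $f'\in C_c^\infty$, put $Tf(u)=\mathrm Ef(V(u))$. By the Cauchy-Schwarz inequality,

$$\{(Tf)'\}^2\le\mathrm E|V'|\cdot\mathrm E\{f'(V)^2|V'|\}.$$

Integrate over $u$ and change variables on each monotone piece. This gives $\int\{(Tf)'\}^2\le r\int f'^2$, where

$$r=(c^2+s^2b^2)^{1/2}\{1+P(sb|\zeta|>c)\}.$$

If $c=0$, then $r\le2b<1$. Otherwise put $x=s^2b^2/c^2$. Chebyshev's inequality and $\nu>8$ give

$$r^2\le\frac{(1+x)\{1+\min(1,x)\}^2}{1+(\nu-1)x}\le\frac{1+7x}{1+(\nu-1)x}<1.$$

Since $\mathrm E\{g(U)f(\beta^T\mathbf Z)\}=\mathrm E\{g(U)Tf(U)\}$, (A.13) and (A.2) give $Q_\beta(g)\le rQ_\eta(g)$ for all $g\in\mathcal G$. Apply this to $g=G(\cdot)(\xi)$. Integrating against $\gamma(\xi)d\xi$ proves the claim for $H_\mu$, and integrating against $\xi^{-2}d\xi$ proves it for distance covariance. ∎
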